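# The critical gain of the Liu–Chen protocol for fixed-time cluster synchronization is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the criterion of Liu and Chen for fixed-time cluster synchronization via pinning control can be sharpened. Fix exponents $0<p<1<q$, and consider undirected two-cluster networks of $N$ scalar nodes without intrinsic dynamics. The weights are integers, and $W$ is the largest intra-cluster weight of the $\mathrm{sig}^p$ coupling. Unless P = NP, no polynomial-time criterion approximates the critical gain of this coupling within a factor $WN^{1-\varepsilon}$, even when $W=1$. Unless NP = coNP, short certificates do not help. Conversely, if the $\mathrm{sig}^p$ pinning gain is between $1$ and $WN^3$ times the coupling gain, the Liu–Chen criterion loses at most a factor $(16N)^{N+5}W$. It loses at most $32N^8W$ if the overshoot must also stay below $2^N$. Hence its linear dependence on $W$ is optimal among efficient criteria, unless P = NP. The hard networks exploit a feature of the protocol: its symmetric inter-cluster links can act as one-way links.

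## I. Introduction

A network of identical, linearly coupled systems has the form
$$\dot x_i=f(x_i)+\sum_j a_{ij}(x_j-x_i),\qquad i=1,\dots,N.$$
In cluster synchronization, the nodes are split into clusters, and each cluster has to follow its own target trajectory. Under suitable conditions, one controller per cluster is enough [3], [4]. If the network is undirected and $f=0$, the error system is linear and symmetric, and the exact intra-cluster gain needed is a generalized eigenvalue.

*(Sufficient vs Critical)* Linear coupling only gives asymptotic convergence. Finite-time stability [5] can be obtained with the coupling $\mathrm{sig}^p(x_j-x_i)$, $0<p<1$, as in [6]. A second term with exponent $q>1$ makes the settling time bounded over all initial values [7], [8]. In [1], Liu and Chen used both terms inside each cluster, and joined different clusters by terms such as
$$\mathrm{sig}^p\Big(\sum_{j\in\mathcal C_{k'}}a_{ij}(x_j-x_i)\Big),$$
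whose weights have both signs and sum to zero. They gave an eigenvalue condition on the gains for fixed-time cluster synchronization, and developed the approach further in [2]. The condition is only sufficient. One would like to know whether a better Lyapunov function, or a linear matrix inequality (LMI), could come close to the gain that is really needed.

*(Exact vs Approximate)* For polynomial vector fields, exact stability tests are known to be hard. In [9], Ahmadi encoded ONE-IN-THREE 3SAT in the positivity of a quartic form $V$, and then in the stability of
$$\dot x=-\nabla V(x).$$
Related decision problems were treated in [10], and quadratic fields in [11]. In [12], Hendrickx and Olshevsky used Clarkson's inequality to show that matrix $p$-norms are hard to compute to inverse-polynomial accuracy. In these reductions the vector field or matrix is chosen freely. Here the protocol is prescribed, the weights must be symmetric, and we need a large gap in the gain.

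**We prove that, unless P = NP, every polynomial-time criterion for this protocol overestimates the critical gain of some two-cluster networks with $f=0$ by more than $WN^{1-\varepsilon}$. We also prove that, for the networks of Definition 1, the loss of the criterion in [1] is at most linear in $W$.** We know of no earlier complexity lower bound for this protocol.

The proof borrows the passage from satisfiability to positivity from [9], and the use of Clarkson's inequality from [12]. It also uses three classical tools: aggregation of tightly coupled nodes [14], a cross term added to an energy function, and Chetaev's instability argument [15]. The new step is to build one-way links from symmetric ones. With them, an undirected network imitates a conservative mechanical system throughout a wide range of gains.

Section II fixes the model and defines the critical gain. Section III proves the lower bound and then the upper bound. Section IV gives two examples, and Section V lists the questions that remain.

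## II. Preliminaries

The exponents $0<p<1<q$ are fixed. The map $\mathrm{sig}^r(a)=\mathrm{sign}(a)|a|^r$ acts on vectors componentwise. Put $\phi=\mathrm{sig}^p$ and $\chi=\mathrm{sig}^q$. For real $a,b$,
$$|\phi(a)-\phi(b)|\le2|a-b|^p,\qquad |\chi(a)-\chi(b)|\le q\max(|a|,|b|)^{q-1}|a-b|.\tag{1}$$
For vectors, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_r$ is the $r$-norm.

The nodes form two clusters $\mathcal C_1,\mathcal C_2$, with pinned nodes $o_1,o_2$. As in [1], a symmetric matrix belongs to class A4 if its four blocks have zero row sums and its two diagonal blocks are irreducible with nonnegative off-diagonal entries.

**Definition 1.** A *network* consists of integer matrices $A,B\in\mathrm{A4}$ with $A_{12}\ne0$, and positive integers $\omega_1\le WN^3$ and $\omega_2$. Here $W$ is the largest off-diagonal entry of $A_{11}$ and $A_{22}$. We write $\bar a$ for the largest modulus of an entry of $A_{12}$. Since $A_{12}\neq0$, we have $N\ge4$.

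For $i\in\mathcal C_k$ and $k'=3-k$, the protocol of [1] is
$$\begin{aligned}\dot x_i={}&f(x_i)+\alpha\sum_{j\in\mathcal C_k}a_{ij}\phi(x_j-x_i)+\phi\Big(\sum_{j\in\mathcal C_{k'}}a_{ij}(x_j-x_i)\Big)\\&+\beta\sum_{j\in\mathcal C_k}b_{ij}\chi(x_j-x_i)+\chi\Big(\sum_{j\in\mathcal C_{k'}}b_{ij}(x_j-x_i)\Big)\\&-\mathbb 1_{i=o_k}\big[\omega_1\alpha\,\phi(x_i-s_k)+\omega_2\beta\,\chi(x_i-s_k)\big],\end{aligned}\tag{2}$$
where $x_i\in\mathbb R^n$, $\alpha,\beta>0$ and $\dot s_k=f(s_k)$. Except in Corollary 2, we take $n=1$ and $f=0$.

Let $e_i=x_i-s_k$, and let $M$ be $A$ with its diagonal blocks replaced by zero. Because the row sums vanish, the inter-cluster term of degree $p$ equals $\phi((Me)_i)$. Solutions need not be unique, and our statements concern all solutions.

**Definition 2.** *Fixed-time cluster synchronization* holds if there is a $T_{\max}$ such that every solution exists for all $t\ge0$ and has $e(t)=0$ for $t\ge T_{\max}$.

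The *critical gain* $\alpha^*$ is the infimum of those $\alpha'$ such that, for every $\alpha>\alpha'$, this holds for some $\beta$. The gain $\alpha^\dagger\ge\alpha^*$ is defined in the same way, with the additional requirement $|e(t)|\le2^N|e(0)|$.

**Lemma 1** (See [7], [8]). Let $V\ge0$ be locally absolutely continuous, and suppose $\dot V\le-aV^{(1+p)/2}-bV^{(1+q)/2}$ almost everywhere, with $a,b>0$. Then $V(t)=0$ for
$$t\ge\frac{2}{a(1-p)}+\frac2{b(q-1)}.$$

Next we recall the criterion of [1]. Let $\bar r$ be the size of the larger cluster, and let $\rho_1$ be the least eigenvalue of the quadratic form
$$\sum_{k=1}^2\Big[\sum_{i,j\in\mathcal C_k,\,i\ne j}a_{ij}^{2/(1+p)}(e_i-e_j)^2+(2\omega_1)^{2/(1+p)}e_{o_k}^2\Big].$$
Define
$$\alpha_{LC}=2\,\bar a^p\,\bar r\,N^{(1-p)/2}\rho_1^{-(1+p)/2}.\tag{3}$$

**Lemma 2** (See [1], proof of Theorem 1). If $\alpha>\alpha_{LC}$, the terms of degree $p$ in (2) contribute at most a negative multiple of $\|e\|^{1+p}$ to the derivative of $\|e\|^2$.

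The terms containing $\beta$ contribute $\beta$ times a negative definite homogeneous function of degree $1+q$. For large $\beta$, this dominates the inter-cluster term of degree $q$. Then $\|e\|$ decreases and Lemma 1 applies.

Also, the Cauchy–Schwarz inequality along paths from the pinned nodes gives $\rho_1\ge N^{-2}$. Therefore
$$\alpha^*\le\alpha^\dagger\le\alpha_{LC}\le2N^3\bar a^p.\tag{4}$$

Finally, an *instance* is a nonempty set $\mathcal L$ of at most $h$ linear forms on $\mathbb R^h$, each the sum of four distinct coordinates. It is *solvable* if all the forms vanish at some $\sigma\in\{\pm1\}^h$.

**Lemma 3.** Deciding solvability is NP-complete.

*Proof.* ONE-IN-THREE 3SAT without negations is NP-complete [13, problem LO4]. Add one variable $\sigma_0$, and replace each clause $\{i,j,k\}$ by the form $\sigma_0+\sigma_i+\sigma_j+\sigma_k$. By symmetry we may take $\sigma_0=1$. The form then vanishes exactly when one of the other three variables equals $1$ and two equal $-1$. Unused variables can be added to ensure $|\mathcal L|\le h$. ∎

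## III. Main results

### A. A lower bound for all efficient criteria

In this subsection, $c$ and $C$ denote positive numbers that may change from line to line. They lie between $h^{-k}$ and $h^k$, where $k$ depends only on $p$ and $q$. They never depend on $\alpha,\beta,W$, or on the parameters $\Lambda,\nu$ introduced below. The symbol $O(y)$ denotes a quantity of norm at most $Cy$.

We first associate a potential with the instance. For $u\in\mathbb R^h$, define
$$\psi(a,b)=\frac{|a+b|^{1+p}+|a-b|^{1+p}-2^p|a|^{1+p}-2^p|b|^{1+p}}{1+p},$$
$$\Pi(u)=\mu_1\sum_{i<j}\psi(u_i,u_j)+\mu_2\sum_{\ell\in\mathcal L}\frac{|\ell(u)|^{1+p}}{1+p},\qquad U(u)=\Pi(u)-\sum_i\frac{|u_i|^{1+p}}{1+p}.$$
Here $\mu_2=2h+2$ and $\mu_1=k_0h^4$, where $k_0$ is a large integer depending only on $p$ and $q$.

**Lemma 4.** We have $\Pi\ge0$, and $\Pi(\sigma)=0$ for every solution $\sigma$. If the instance is unsolvable, then
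$$\nabla U(u)^T\mathrm{sig}^r(u)\ge|u|^{p+r},\qquad r\in\{p,1,q\}.\tag{5}$$

*Proof.* The function $\psi$ is symmetric and even in each variable. For $a\ge b\ge0$, subadditivity and concavity of $t^p$ give
$$\begin{aligned}\psi_a&=(a+b)^p+(a-b)^p-(2a)^p\ge0,\\ \psi_a+\psi_b&=2(a+b)^p-(2a)^p-(2b)^p\ge0.\end{aligned}\tag{6}$$
Hence
$$a^r\psi_a+b^r\psi_b=(a^r-b^r)\psi_a+b^r(\psi_a+\psi_b)\ge0.\tag{7}$$
With $r=1$, Euler's identity shows that $\psi\ge0$. Since $\psi(1,1)=0$, the claims about $\Pi$ follow.

To prove (5), we may assume $|u|=1$. Put $\tau=1-\min_i|u_i|$. At $(a,b)=(1,1-\tau)$, the function $\psi_a$ is concave in $\tau\in[0,1]$, so $\psi_a\ge(2-2^p)\tau$. Also $1-b^r\ge p\tau$. By (7), the $\psi$ terms contribute at least $\mu_1p(2-2^p)\tau^2$ to the left side of (5).

The last sum in $U$ contributes at least $-h$. A form $\ell$ contributes $\mu_2t_\ell$, where
$$t_\ell=\phi(\ell(u))\,\ell(\mathrm{sig}^r(u))\ge-16.$$
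If $\tau>1/(32qh)$, the total is therefore at least $1$, provided $k_0$ is large.

Otherwise, let $\sigma$ be the sign vector of $u$. Both $u$ and $\mathrm{sig}^r(u)$ are within $q\tau$ of $\sigma$. If $\ell(\sigma)=0$, then $|t_\ell|\le16q\tau\le1/(2h)$. If $\ell(\sigma)\ne0$, then $|\ell(\sigma)|\ge2$, and so $t_\ell\ge1$. At least one form is of the second kind. The total is thus at least $\mu_2/2-h=1$. ∎

Next we define the vector field that the network will imitate. Let $u,v,z',z''\in\mathbb R^h$, and write $\xi=(u,v)$, $z=(z',z'')$ and $\zeta=(\xi,z)$. Define $G(\zeta)$ by
$$G_u=\phi(v)-\phi(z'),\quad G_v=-\nabla U(u)-\phi(z''),\quad G_{z'}=\nabla U(u),\quad G_{z''}=\phi(v).$$
The function
$$H(\zeta)=U(u)+\frac{\|v\|_{1+p}^{1+p}+\|z\|_{1+p}^{1+p}}{1+p}$$
satisfies $\nabla H^TG=0$.

Assign the coordinates of $u,z''$ to cluster 1, and those of $v,z'$ to cluster 2. We have
$$\partial_iU=\mu_1\sum_{j\ne i}\big[\phi(u_i+u_j)+\phi(u_i-u_j)+\phi(-2u_i)\big]+\mu_2\sum_{\ell\text{ containing }u_i}\phi(\ell(u))+\phi(-u_i).$$
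By repeating terms and padding with zeros, each component of $G$ can be written as
$$G_b(\zeta)=\sum_{m=1}^J\phi(L_{bm}(\zeta)),\qquad J=(3\mu_1+\mu_2)h+2.$$
Each $L_{bm}$ is an integer linear form in the coordinates assigned to the cluster opposite to $b$. The moduli of its coefficients sum to at most $4$.

Now we build the network. It has integer parameters $R$ and $\Lambda$, with $\Lambda\le\nu:=R(3J+1)$.

1. **Nodes.** Each coordinate $b$ of $\zeta$ is represented by a *group* of $\nu$ nodes in its cluster. The group consists of $R$ cells. Each cell has one *hub* and $J$ *triples* of nodes. Together with $o_1$ and $o_2$, this gives $N=4h\nu+2$.

2. **Intra-cluster part of $A$.** Each group is a complete graph with weight $W$. In a $z$-group, every node is joined to the pinned node of its cluster with weight $W$. In a $\xi$-group, $\Lambda$ nodes are joined to it with weight $1$.

3. **Inter-cluster part of $A$.** Consider triple $m$ of cell $j$ in group $b$. Let $\theta\in\mathbb Z^N$ equal $(1,1,-2)$ on this triple and zero elsewhere. Define $w\in\mathbb Z^N$ by
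$$w^Te=L_{bm}\big((e_{\mathrm{hub}(b',j)}-e_o)_{b'}\big),$$
where $o$ is the pinned node of the opposite cluster. Let $M$ be the sum of $\theta w^T+w\theta^T$ over all triples.

4. **The matrix $B$.** Each group is a complete graph with weight $1$. Every unpinned node is joined to the pinned node of its cluster with weight $1$, and $B_{12}=0$.

5. **Pinning.** Put $\omega_1=W\nu^3$ and $\omega_2=\nu^{\lceil2+q/p\rceil}$.

The vectors $\theta$ and $w$ have zero sum and are supported in opposite clusters. Hence $A,B\in\mathrm{A4}$. Different triples fill different entries of $M$, so $\bar a\le8$.

From now on, $\zeta_b$ is the mean of $e$ over group $b$. Let $d$ be the maximum of $|e_{o_1}|$, $|e_{o_2}|$ and all differences $e_i-e_j$ within a group. Then
$$\max(|\zeta|,d/2)\le|e|\le|\zeta|+d.$$
We abbreviate
$$X=|\xi|^p,\quad Z=|z|^p,\quad D=d^p,\qquad g_0=\alpha\Lambda/\nu,\quad g_1=\alpha W.$$
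Note that $g_0\le\alpha\le g_1$. The phrase "$\Lambda$ is large" means $\Lambda\ge C$. It is used finitely many times, so $\Lambda$ can be taken to be a fixed power of $h$.

**Lemma 5.** Let $\kappa=(2-2^p)/(3J+1)$. If $g_1\ge1$ and $\Lambda$ is large, then almost everywhere along every solution,
$$\dot\xi=\kappa G_\xi-g_0\phi(\xi)-\beta\chi(\xi)+O\big((1+g_0)D+\beta|e|^{q-1}d\big),\tag{8}$$
$$\dot z=\kappa G_z-g_1\phi(z)-\beta\chi(z)+O\big(g_1D+\beta|e|^{q-1}d\big),\tag{9}$$
$$\begin{aligned}D\dot d\le{}&-\tfrac14\Lambda g_1D^2+\frac C\Lambda\big[(g_0+g_1^{-1})X^2+g_1Z^2\big]\\&+\beta\big[-c\Lambda d^{p+q}+C\Lambda^{-p/q}|e|^{p+q}\big].\end{aligned}\tag{10}$$

*Proof.* For each triple, $w^Te=L_{bm}(\zeta)+O(d)$ and $|\theta^Te|\le2d$. By (1), the inter-cluster terms of its three nodes sum to
$$2\phi(w^Te)+\phi(-2w^Te)=(2-2^p)\phi(L_{bm}(\zeta))+O(D).\tag{11}$$
A hub is linked to at most $4hJ$ triples of the other cluster, so its inter-cluster term is $O(D)$.

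Edges within a group cancel in the group mean. An edge from node $i$ of group $b$ to its own pinned node $o$ has argument $e_o-e_i=-\zeta_b+O(d)$. Averaging over the group and using (1) gives (8) and (9).

The function $d$ is a maximum of finitely many $C^1$ functions of time. Almost everywhere, its derivative equals that of a function attaining the maximum. Put $F=(1+\alpha)X+g_1Z+g_1D$.

Suppose first that $d=e_i-e_j$ within a group. Then $e_j\le e_l\le e_i$ for all $\nu$ nodes $l$ of that group, so
$$(e_i-e_l)^p+(e_l-e_j)^p\ge D,\qquad (e_i-e_l)^q+(e_l-e_j)^q\ge2^{1-q}d^q.$$
The remaining terms at nodes $i$ and $j$ are $O(F+\beta|e|^q)$. Hence
$$\dot d\le-\nu g_1D+CF+\beta(-c\nu d^q+C|e|^q).$$
If instead $d=|e_{o_k}|$, the pinned node has $O(\nu)$ neighbours, and
$$\dot d\le-\nu^3g_1D+C\nu F+\beta(-\omega_2d^q+C\nu|e|^q).$$

Multiply by $D$. In both cases, Young's inequality bounds the part without $\beta$ by
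$$-\tfrac12\nu g_1D^2+\frac{CF^2}{\nu g_1}.$$
Since $\alpha^2/(\nu g_1)\le g_0/\Lambda$ and $\nu\ge\Lambda$, this gives the first line of (10). The second line follows from the choice of $\omega_2$ and the inequality
$$d^p(-ad^q+b|e|^q)\le-\tfrac a2d^{p+q}+b(2b/a)^{p/q}|e|^{p+q}\qquad(a,b>0).$$
This inequality is checked by separating the cases $ad^q\ge2b|e|^q$ and $ad^q<2b|e|^q$. ∎

We can now state the main theorem.

**Theorem 1.** Fix $0<\varepsilon<1$, and let $n=1$ and $f=0$. Given an instance and an integer $W\ge1$ in binary, one can compute in polynomial time a network and positive rationals $\alpha_0,\alpha_1$ with
$$\alpha_1\ge WN^{1-\varepsilon}\alpha_0.$$
The size $N$ does not depend on $W$. The intra-cluster weights lie in $\{0,1,W\}$, $\bar a\le8$, and $B_{12}=0$. Moreover:

1. If the instance is unsolvable, fixed-time cluster synchronization holds for all $\alpha\ge\alpha_0$ and $\beta>0$, with $T_{\max}=N/\alpha+N/\beta$ and $|e(t)|\le N|e(0)|$.
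2. If the instance is solvable, then for all $\alpha\in[\alpha_0,\alpha_1]$ and $\beta>0$, there is a nonempty open set of initial values from which every solution satisfies $\inf_t|e(t)|>0$.

*Proof.* Use the network above, with $\Lambda$ large and $R=(5h\Lambda^3)^{\lceil1/\varepsilon\rceil}$. Put
$$\alpha_0=\Lambda/W,\qquad\alpha_1=\nu/\Lambda^2.$$
The size $N$ is polynomial in $h$. Since $R\le N\le5h\nu$, we have $\alpha_1/\alpha_0\ge WN/(5h\Lambda^3)\ge WN^{1-\varepsilon}$.

*Part 1.* The only property of $\alpha$ used here is $g_1\ge1$. Define
$$E=H(\zeta)+\frac{d^{1+p}}{1+p}.$$
By (5) with $r=1$ and Euler's identity, $c|e|^{1+p}\le E\le C|e|^{1+p}$.

From $\nabla H^TG=0$, (8), (9), and (5) with $r=p,q$, we get
$$\dot H\le-g_0X^2-g_1Z^2+C(1+g_0)XD+Cg_1ZD+\beta\big[-|\zeta|^{p+q}+C|e|^{p+q-1}d\big].$$
Young's inequality and $g_0\le g_1$ give
$$C(1+g_0)XD+Cg_1ZD\le\tfrac18\Lambda g_1D^2+\frac C\Lambda\big[(g_0+g_1^{-1})X^2+g_1Z^2\big].$$
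Now add (10). We have $|\zeta|^{p+q}+d^{p+q}\ge c|e|^{p+q}$. By Young's inequality, $C|e|^{p+q-1}d$ is at most half of this lower bound plus $Cd^{p+q}$. So for large $\Lambda$,
$$\dot E\le-\tfrac12g_0X^2-\tfrac12g_1(Z^2+D^2)+\frac C{\Lambda g_1}X^2-c\beta|e|^{p+q}.\tag{12}$$

When $g_0$ is small, the positive term in (12) must be compensated in another way. We do this with the cross term $\xi^Tz$. By (5), $\xi^TG_z\ge|\xi|^{1+p}$. We also have
$$|z|\,|e|^p\le|e|Z,\qquad|e|^{1+p}\le C|\xi|^{1+p}+C|e|(Z+D).$$
Therefore (8) and (9) give
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\,\xi^Tz&\ge c|e|^{1+p}-Cg_1|e|(Z+D)-C\beta|e|^{1+q}\\&\ge c|e|^{1+p}-Cg_1^2|e|^{1-p}(Z^2+D^2)-C\beta|e|^{1+q}.\end{aligned}\tag{13}$$

Define the Lyapunov function
$$V=E^{2/(1+p)}-\frac\eta{g_1}\,\xi^Tz .$$
The derivative of $E^{2/(1+p)}$ is $\dot E$ times a factor between $c|e|^{1-p}$ and $C|e|^{1-p}$. From (12) and (13),
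$$\begin{aligned}\dot V\le{}&-|e|^{1-p}\big[cg_0X^2+(c-C\eta)g_1(Z^2+D^2)\big]\\&-\frac{c\eta-C/\Lambda}{g_1}|e|^{1+p}-(c-C\eta)\beta|e|^{1+q}.\end{aligned}$$
First take $\eta$ to be a sufficiently small inverse power of $h$, and then take $\Lambda$ large. Using $g_1\ge g_0$ and $X^2+Z^2+D^2\ge c|e|^{2p}$, we obtain
$$c|e|^2\le V\le C|e|^2,\qquad\dot V\le-c(g_0+g_1^{-1})|e|^{1+p}-c\beta|e|^{1+q}.\tag{14}$$
Thus $|e(t)|\le C|e(0)|$. By Lemma 1, the settling time is at most $C\nu/(\Lambda\alpha)+C/\beta$. Since $C\le\Lambda\le\nu\le N$, Part 1 follows.

*Part 2.* Now $g_1\ge\Lambda$ and $g_0\le1/\Lambda$. Because $B_{12}=0$, the substitution $e=\lambda\tilde e$, $\tilde t=\lambda^{p-1}t$ only replaces $\beta$ by $\beta\lambda^{q-p}$. We may therefore assume $\beta=\kappa$. While $|e|\le3$ and $d\le1$, equation (8) reads
$$\begin{aligned}\dot u&=\kappa\big[\phi(v)-\chi(u)\big]+O(Z+D+g_0),\\ \dot v&=\kappa\big[\phi(u)-\nabla\Pi(u)-\chi(v)\big]+O(Z+D+g_0).\end{aligned}\tag{15}$$

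Let $\sigma$ be a solution of the instance. After replacing $(u_i,v_i)$ by $(\sigma_iu_i,\sigma_iv_i)$, we may assume that every form vanishes at $\mathbf 1=(1,\dots,1)^T$. Put $\hat u=u-\mathbf 1$, $\hat v=v-\mathbf 1$ and $\delta=\max(|\hat u|,|\hat v|)$. For $\delta\le1/2$, define
$$S=\Pi(u)+\sum_i\Big[\int_1^{u_i}(s^p-1)\,\mathrm ds+\int_1^{v_i}(s^p-1)\,\mathrm ds\Big].$$
By Lemma 4, $c\delta^2\le S\le C\delta$. Along (15),
$$\begin{aligned}\dot S/\kappa={}&-\nabla\Pi^T(\chi(u)-\mathbf 1)+(\phi(u)-\mathbf 1)^T(\phi(v)-\chi(u))\\&+(\phi(v)-\mathbf 1)^T(\phi(u)-\chi(v))+O(Z+D+g_0).\end{aligned}$$
By Taylor's formula, the second and third terms sum to
$$2p^2\hat u^T\hat v-pq(\|\hat u\|^2+\|\hat v\|^2)+O(\delta^3)\le-p(q-p)\delta^2+C\delta^3.$$

For the first term, consider two coordinates $a\ge b$ of $u$. By (6), $\psi_a\ge0$ and $\psi_a+\psi_b=O(\delta^2)$. Hence
$$(a^q-1)\psi_a+(b^q-1)\psi_b=(a^q-b^q)\psi_a+(b^q-1)(\psi_a+\psi_b)\ge-C\delta^3.$$
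For each form,
$$\phi(\ell(u))\,\ell(\chi(u)-\mathbf 1)=\phi(\ell(\hat u))\big(q\ell(\hat u)+O(\delta^2)\big)\ge-C\delta^{2+p}.$$
So the first term is at most $C\delta^{2+p}$. Consequently, there is a $\delta_0\in[c,1/2]$ such that
$$\dot S\le-c\delta^2+C(Z+D+g_0)\qquad\text{for }\delta\le\delta_0.\tag{16}$$

Consider the open set
$$\Omega=\{e:\ \delta<\delta_0,\ S<S_0,\ Z<\tau_1,\ D<\tau_2\}.$$
The numbers $S_0$ and $\tau_2\le\tau_1\le1$ are small inverse powers of $h$. We choose $S_0$, $\tau_1$, $\tau_2$ and $\Lambda$ in this order. The set $\Omega$ contains the point with $u=v=\mathbf 1$, $z=0$ and $d=0$. On its closure, $1/2\le|e|\le3$. We check its four faces.

- The face $\delta=\delta_0$ is empty when $S_0$ is small, since $S\ge c\delta^2$.
- On $S=S_0$ we have $\delta\ge cS_0$, so (16) gives $\dot S\le-cS_0^2+C(\tau_1+1/\Lambda)<0$.
- On $Z=\tau_1$, (9) bounds the derivative of $|z|$ by $C-g_1(\tau_1-C\tau_2)<0$.
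- On $D=\tau_2$, (10) gives $D\dot d\le g_1(C-\Lambda\tau_2^2/4)<0$.

The underlying bounds are continuous in $e$, so they remain negative near the corresponding faces. No solution can therefore leave $\Omega$, which proves Part 2. ∎

**Remark 1.** The construction depends on the factor $2-2^p$ in (11). A triple whose nodes agree sends nothing back through $\theta$, but it still receives a net input. For linear coupling this factor is zero.

**Corollary 1.** Fix $0<\varepsilon<1$ and an integer $k\ge1$. Unless P = NP, no polynomial-time algorithm computes from every network a number $\Gamma$ with $\alpha^*\le\Gamma\le\Phi\,\alpha^*$, in either of the following cases:

1. $\Phi=WN^{1-\varepsilon}$, even if the input is restricted to one fixed value of $W$, such as $W=1$;
2. $\Phi=2^{N^k}W^{1-\varepsilon}$.

Unless NP = coNP, no sound system of polynomial-length certificates, checkable in polynomial time, establishes such a bound $\Gamma$ for every network. Both statements also hold for $\alpha^\dagger$.

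*Proof.* Apply Theorem 1 with $\varepsilon/2$. In case 2, take $W=2^{\lceil1/\varepsilon\rceil N^k}$, which has polynomially many bits. In both cases $\Phi\alpha_0<\alpha_1$.

An unsolvable instance gives $\alpha^*\le\alpha^\dagger\le\alpha_0$. A solvable one gives $\alpha^\dagger\ge\alpha^*\ge\alpha_1$. So $\Gamma<\alpha_1$ holds exactly for the unsolvable instances, and a certificate for such a $\Gamma$ certifies unsolvability. Lemma 3 completes the proof. ∎

**Remark 2.** The statement about certificates covers LMI and sum-of-squares conditions with rational solutions of polynomial size, however long the search for those solutions takes.

The two behaviours in Theorem 1 persist when the nodes have intrinsic dynamics, such as the chaotic neural network simulated in [1].

**Corollary 2.** Let $f:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz. For each network in Theorem 1, there is a $\beta_0$ such that the following holds for all $\beta\ge\beta_0$ and all target trajectories. If the instance is unsolvable, fixed-time cluster synchronization holds for all $\alpha\ge\alpha_0$. If it is solvable, even asymptotic cluster synchronization fails for all $\alpha\in[\alpha_0,\alpha_1]$.

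*Proof.* Let $L_f$ be the Lipschitz constant in the maximum norm. Each of the $n$ components $e^l\in\mathbb R^N$ obeys the scalar error system with an extra input of size at most $L_f|e|$. This changes the rates of $\zeta$ and $d$ by at most $2L_f|e|$.

In Part 1, the input adds at most $CnL_f|e|^2$ to the derivative of $\sum_lV(e^l)$. We have $1+p<2<1+q$, and $g_0+g_1^{-1}\ge2\sqrt{\Lambda/(\nu W)}$ for every $\alpha$. So for large $\beta$, half of the decrease in (14) absorbs the added term.

In Part 2, the rescaling replaces $L_f$ by $L_f(\kappa/\beta)^{(1-p)/(q-p)}$, which tends to zero as $\beta$ grows. The inequalities on the faces are strict, uniformly in $\alpha$. Hence $\Omega^n$ remains invariant for large $\beta$. ∎

### B. An upper bound for the Liu–Chen criterion

We now show that on every network, the criterion (3) loses at most a factor linear in $W$.

**Theorem 2.** Let $n=1$ and $f=0$. For every network and every $\beta>0$:

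1. If $\alpha\le\bar a^p/\big(W(16N)^{N+2}\big)$, fixed-time cluster synchronization fails.
2. If $\alpha\le\bar a^p/(16WN^5)$, some solution has $\sup_t|e(t)|>2^N|e(0)|$.

Consequently,
$$\alpha_{LC}\le(16N)^{N+5}\,W\alpha^*,\qquad\alpha_{LC}\le32N^8\,W\alpha^\dagger.\tag{17}$$

*Proof.* Put $y=Me$. The terms containing $\alpha$ have maximum norm at most $\alpha(2^pNW+\omega_1)|e|^p$, and the terms of degree $q$ are of higher order at the origin. So on a small closed ball $\mathcal B$ around the origin,
$$\dot e=\phi(y)+\Delta,\qquad|\Delta|\le2\alpha WN^3|e|^p.\tag{18}$$

*Part 1.* Let $K=16N$. The nonzero eigenvalues of $M$ have at most $N/2$ distinct moduli, and the largest is at least $\bar a$. Go down this list to the first modulus $\lambda$ such that no modulus lies in $(\lambda/K,\lambda)$. Then $\lambda\ge\bar aK^{1-N/2}$.

Let $P$ be the orthogonal projection onto the eigenvectors whose eigenvalues have modulus at most $\lambda/K$. Define
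$$Y=e^TMe-\frac{2\lambda}K\|Pe\|^2.$$
Expanding in eigenvectors gives $Y\le\|y\|^2/\lambda-(\lambda/K)\|Pe\|^2$ and $\|e-Pe\|\le\|y\|/\lambda$. Hence, wherever $Y\ge0$,
$$\frac{2\lambda}K\|Pe\|\le\frac{\|y\|}{2\sqrt N},\qquad\|e\|\le\frac{\sqrt{K+1}}\lambda\|y\|\le\frac{K^{N/2}}{\bar a}\|y\|.$$
By (18) and the bound on $\alpha$, we get $\|\Delta\|\le\|y\|^p/6$ at such points of $\mathcal B$. Also $y^T\phi(y)\ge\|y\|^{1+p}$ and $\|\phi(y)\|\le\sqrt N\|y\|^p$. Thus
$$\tfrac12\dot Y=\Big(y-\frac{2\lambda}KPe\Big)^T(\phi(y)+\Delta)\ge\tfrac14\|y\|^{1+p}\ge\tfrac14(\lambda Y)^{(1+p)/2}.$$
Every solution starting in $\mathcal B$ with $Y>0$ therefore reaches the boundary of $\mathcal B$. Such initial values exist arbitrarily close to the origin, along the top eigenvector of $M$.

Suppose fixed-time synchronization held. These solutions would then reach the boundary before time $T_{\max}$. By the Arzelà–Ascoli theorem, some solution starting at the origin would reach it too. Letting that solution first wait at the origin for time $T_{\max}$ contradicts Definition 2.

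*Part 2.* Put $Q=e^TMe$, $\rho=\|e\|_{1+1/p}$ and $\vartheta=1/(8N)$. Hölder's inequality gives $Q\le\rho\|y\|_{1+p}$. Also $\|\phi(y)\|_{1+1/p}=\|y\|_{1+p}^p$.

Choose $i,j$ with $|M_{ij}|=\bar a$. Let $e(0)$ be supported on $\{i,j\}$, with entries of equal modulus and $M_{ij}e_ie_j>0$. Then
$$Q(0)=2\bar a|e(0)|^2\ge\bar a\rho(0)^2.$$
Suppose that $|e(t)|\le2^N|e(0)|$ for all $t$, where $e(0)$ is so small that this keeps the solution in $\mathcal B$.

While $Q\ge\bar a\rho^2/2$, we have $\|y\|_{1+p}\ge\bar a\rho/2$. Then (18) and the bound on $\alpha$ give $\|\Delta\|_{1+1/p}\le\vartheta\|y\|_{1+p}^p$. Define $I(t)=\int_0^t\|y\|_{1+p}^p/\rho$. It follows that
$$\dot Q/Q\ge2(1-\vartheta)\dot I,\qquad\dot\rho/\rho\le(1+\vartheta)\dot I.$$
Hence $Q/\rho^2\ge\bar a\exp(-4\vartheta I)$, and the condition $Q\ge\bar a\rho^2/2$ persists until $I=2N\ln2$. This value is reached, because $\dot I\ge(\bar a/2)^p\rho^{p-1}$ is bounded away from zero on $\mathcal B$. At that time,
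$$\bar aN^2|e|^2\ge Q\ge2^{4N-1/2}Q(0)>2^{4N}\bar a|e(0)|^2.$$
So $|e|>2^N|e(0)|$, a contradiction.

Finally, (17) follows from the two parts and (4). ∎

**Remark 3.** By Corollary 1 and (17), the exponent $1$ of $W$ is attained by the Liu–Chen criterion, and no polynomial-time criterion lowers it unless P = NP. For $\alpha^\dagger$, the worst-case losses $WN^{1-\varepsilon}$ and $32WN^8$ differ only by a polynomial in $N$. For $\alpha^*$, the factor in $N$ in our upper bound is much larger, and we do not know whether it can be made polynomial.

## IV. Examples

Both examples can be checked by hand.

The one-way effect already occurs in the five-node network simulated in [1]. There $\mathcal C_1=\{1,2\}$, $\mathcal C_2=\{3,4,5\}$, $p=1/2$, and
$$A_{12}=\begin{pmatrix}1\\-1\end{pmatrix}\begin{pmatrix}-0.1&0.3&-0.2\end{pmatrix}.$$
If $e_3=e_4=e_5$, cluster 1 receives no input from cluster 2, whatever the common value is. However, the inputs of degree $p$ to cluster 2 sum to
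$$\big(\sqrt{0.3}-\sqrt{0.1}-\sqrt{0.2}\big)\phi(e_1-e_2)\approx-0.216\,\phi(e_1-e_2).$$

For the second example, take $h=5$ and the five forms that each omit one coordinate. If all five vanish, all coordinates are equal and hence zero. The instance is therefore unsolvable.

The proof of Theorem 1 gives $\alpha^*\le1/W$ for the resulting network. Testing the quadratic form on the indicator vector of a $\xi$-group gives $\rho_1\le2\Lambda/\nu\le2$. Since $\bar r=N/2$, formula (3) gives $\alpha_{LC}\ge N/2$. Thus
$$\alpha_{LC}/\alpha^*\ge WN/2$$
for every $W$, with no complexity assumption.

## V. Conclusion

We have shown that, for two-cluster networks with $f=0$, the critical gain of the Liu–Chen protocol cannot be approximated in polynomial time within $WN^{1-\varepsilon}$ unless P = NP. On the networks of Definition 1, the original eigenvalue criterion already attains the linear dependence on $W$. The difficulty comes from applying the power function to sums of signed inter-cluster terms, which lets an undirected network carry one-way signals.

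Four questions remain open:

1. What is the exact dependence on $N$, and is $\alpha_{LC}/(W\alpha^*)$ polynomially bounded?
2. Does the same lower bound hold for the gain $\beta$ when $B_{12}\ne0$?
3. Does a polynomial gap persist on networks of bounded degree?
4. How hard is it to approximate the least gain that works simultaneously for all $f$ satisfying a given QUAD condition?
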